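# A SHARP DEVIATION BOUND FOR ONE COORDINATE OF A SELF-NORMALIZED MARTINGALE, WITH STATISTICAL APPLICATIONS

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 60E15, 60G44; Secondary 62M99.

*Key words and phrases.* martingale, self-normalization, deviation probability, least squares, risk-sensitive control.

ABSTRACT. Let $M$ be a continuous vector martingale, or a discrete time one with conditionally sub-Gaussian increments, and let $V$ be its quadratic variation (or predictable variance proxy) at a stopping time. We bound the deviations of $z^*V^{-1}M/\sqrt{z^*V^{-1}z}$ on a regularity event for $V$ which contains the event of Liptser and Spokoiny. On this event the bound gives the worst-case quantile, in every dimension and at every level at most $1/e$. The error is an absolute additive constant if the event fixes $z^*V^{-1}z$, and the square root of a logarithm if it confines $z^*V^{-1}z$ to an interval. In the second case we also find the exact tail asymptotics in fixed dimension. The bound comes from a new supermartingale, and it cannot be deduced from the exponential inequality behind the method of mixtures.

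## 1. INTRODUCTION. STATISTICAL EXAMPLES

Consider the regression $Y_t=X_t^*\theta+\varepsilon_t$, $t=1,\dots,T$, with $\theta\in\mathbb R^{d+1}$, $d\ge1$, and independent standard normal errors. A star denotes transposition and $|\cdot|$ the Euclidean norm. Put $M_T=\sum X_t\varepsilon_t$ and $V=\sum X_tX_t^*$. The least squares error is $\widehat\theta-\theta=V^{-1}M_T$, and inference on $z^*\theta$ rests on

$$\zeta=\frac{z^*V^{-1}M_T}{\sqrt{z^*V^{-1}z}}. \tag{1.1}$$

A deterministic design makes $\zeta$ standard normal. This is lost in the next two examples.

*Example* 1.1 (Autoregression and adaptive design). Let $X_t$ depend on the past, for instance $X_t=(Y_{t-1},\dots,Y_{t-d-1})^*$. Then $M$ is a martingale, and $V=\langle M\rangle_T$ is correlated with it.

*Example* 1.2 (Diffusion). Let $dY_t=f_t^*\theta\,dt+\sigma_t\,dw_t$, where $w$ is a Wiener process and $f_t$, $\sigma_t>0$ are observed and predictable. The maximum likelihood error is again $\langle M\rangle_T^{-1}M_T$, now with $M_t=\int_0^tf_u\sigma_u^{-1}dw_u$.

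Take $z=(1,0,\dots,0)^*$ and write $V^{-1}=(w_{ij})_{i,j=0}^d$. Let $s=1/w_{00}$, let $a=(w_{0i}/w_{00})_{i=1}^d$, and let $C$ be the lower right $d\times d$ block of $V$. Liptser and Spokoiny [11, Theorem 2.2] treated continuous martingales and martingales with conditionally Gaussian increments. For $\lambda\ge\sqrt2$ they proved

$$\boldsymbol P(|\zeta|>\lambda,\ \mathfrak A)\le4e\log(4S)\big(1+2\rho\sqrt{rd}\,\lambda\big)^d\lambda e^{-\lambda^2/2}, \tag{1.2}$$

where $\mathfrak A=\{b\le s\le bS,\ \|V\|\le rs,\ \max_i|a_i|\le\rho\}$.

Much of the later work controls the larger quantity $|V^{-1/2}M_T|$, or a regularized version of it. The method of mixtures of Robbins and Siegmund [13] leads to bounds with a log-determinant; see de la Peña, Klass and Lai [3], the book [4], and Abbasi-Yadkori, Pál and Szepesvári [1]. Whitehouse, Wu and Ramdas [14] obtained bounds in terms of the condition number. Lattimore and Szepesvári [8] refined [1] for a finite set of design points. For sub-Gaussian increments and a single stopping time, the arguments of [1, 3, 4, 11, 14] use the martingale only through

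$$\boldsymbol E\exp\big(\gamma^*M_T-\tfrac12\gamma^*V\gamma\big)\le1\qquad\text{for all }\gamma. \tag{1.3}$$

In the opposite direction, Khamaru et al. [6] and Lattimore [7] showed that adaptive designs do inflate the error with the dimension, even for one coordinate; see also Lin et al. [9]. These results determine orders of magnitude up to multiplicative constants. Chen et al. [2] showed that without further assumptions no nontrivial scale-invariant bound for $|V^{-1/2}M_T|$ exists in dimension two or more.

Our aim is to find the worst-case threshold for $\zeta$ itself. For $b>0$, $S\ge1$, $\tau>0$ and a deterministic positive definite $d\times d$ matrix $R$, put

$$\mathfrak B=\{V>0,\ \ b\le s\le bS,\ \ C\le sR,\ \ a^*Ra\le\tau^2\}.$$

This event contains $\mathfrak A$ when $R=rI$ and $\tau=\rho\sqrt{rd}$. For $\alpha>0$, $\beta\ge0$ and $x\ge0$ define

$$J=\int_0^1\frac{dt}{\alpha+t+\beta t/(1-t)},\qquad q=1+\beta+\alpha\tau^2,\qquad \Lambda(x)=\inf_{\alpha,\beta}\sqrt{q\,(2x+dJ)}. \tag{1.4}$$

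Let $\mathcal P(\lambda)$ be the supremum of $\boldsymbol P(|\zeta|>\lambda,\mathfrak B)$ over the martingales and stopping times of Sections 2.1 and 2.2. Let $\lambda^*(x)=\inf\{\lambda\ge0:\mathcal P(\lambda)\le e^{-x}\}$. Our main result, Theorem 2.3, states that for all $d,\tau,S$ and all $x\ge1$,

$$\Lambda(x)-800\ \le\ \lambda^*(x)\ \le\ \Lambda(x)+4\sqrt{\log\big(2+\Lambda^2(x)\log S\big)}. \tag{1.5}$$

The constant 800 is not optimized. A convenient consequence involves

$$\ell^2(\tau)=\inf_{\mu>0}\,(1+\mu\tau^2)\,\frac{\mu-1-\log\mu}{(\mu-1)^2}.$$

For $t\ge0$ and $\lambda=\sqrt d\,\ell(\tau)+t$,

$$\boldsymbol P(|\zeta|>\lambda,\ \mathfrak B)\le e\big\{2+(\lambda+\lambda^2/4)\log S\big\}\,e^{-t^2/2}. \tag{1.6}$$

Thus adaptivity shifts the Gaussian tail by $\sqrt d\,\ell(\tau)$, and the degree of the polynomial factor no longer grows with $d$. By (1.5), the coefficient $\ell(\tau)$ cannot be lowered.

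Our bound improves (1.2) for all admissible parameters (Corollary 2.2). For fixed $d,\tau$ and $S>1$, Theorem 2.4 gives the asymptotics of $\mathcal P(\lambda)$ with the exact constant. Proposition 2.1 shows that (1.3) is too weak to imply (1.6). The lower bounds concern $\mathfrak B$; Section 2.6 says what they give for the coordinate free event of [11].

The new supermartingale is the value function of an exponential-quadratic control problem of the type introduced by Jacobson [5] and Whittle [15], with the design as the control. The slicing of the range of $s$ is taken from [11]. The idea of correlating one regressor with the past noise of the others appears in [6]. Section 3 returns to the examples.

## 2. DEVIATION PROBABILITY FOR MARTINGALES

Throughout, $M_0=0$ and $T$ is a finite stopping time.

### 2.1. Discrete time

The increments $\xi_t=M_t-M_{t-1}$ satisfy

$$\boldsymbol E\big(e^{\gamma^*\xi_t}\mid\mathcal F_{t-1}\big)\le\exp\big(\tfrac12\gamma^*\Sigma_t\gamma\big),\qquad\gamma\in\mathbb R^{d+1}, \tag{2.1}$$

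with $\mathcal F_{t-1}$-measurable matrices $\Sigma_t\ge0$. We set $V_t=\sum_{u\le t}\Sigma_u$. Conditionally Gaussian increments are the case of equality, and then $V_t=\langle M\rangle_t$.

### 2.2. Continuous time

Here $M$ is a continuous local martingale, the filtration satisfies the usual conditions, and $V_t=\langle M\rangle_t$.

In both models (1.3) holds. We write

$$M_t=\begin{pmatrix}M^0_t\\ m_t\end{pmatrix},\qquad V_t=\begin{pmatrix}A_t&H_t^*\\ H_t&C_t\end{pmatrix},\qquad m_t,H_t\in\mathbb R^d,$$

and omit the index $T$. When $V>0$, block inversion gives

$$a=-C^{-1}H,\qquad s=A-a^*Ca,\qquad \zeta=N/\sqrt s,\quad\text{where } N=M^0+a^*m .$$

For $\gamma=(\gamma_0,\gamma')\in\mathbb R\times\mathbb R^d$ it follows that

$$\gamma^*M=\gamma_0N+(\gamma'-\gamma_0a)^*m,\qquad \gamma^*V\gamma=s\gamma_0^2+(\gamma'-\gamma_0a)^*C(\gamma'-\gamma_0a). \tag{2.2}$$

For $c\ne0$ and an invertible matrix $L$, the change $(M^0,m)\mapsto(cM^0,Lm)$ acts by

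$$(N,s,a,C)\mapsto\big(cN,\ c^2s,\ c(L^*)^{-1}a,\ LCL^*\big). \tag{2.3}$$

In particular, $\mathcal P(\lambda)$ does not depend on $b$ or $R$.

### 2.3. An exponential inequality

**Theorem 2.1.** *For all $\alpha>0$, $\beta\ge0$, $\gamma\in\mathbb R$ and deterministic $R>0$,*

$$\boldsymbol E\exp\Big\{\gamma N-\frac{\gamma^2}2\big[(1+\beta)s+\alpha\,a^*Ra\big]\Big\}\,\boldsymbol I(V>0,\ C\le R)\le e^{dJ/2}.$$

The case $\beta=0$, where $J=\log(1+1/\alpha)$, is what a Gaussian mixture of (1.3) over $\gamma'$ yields. The case $\beta>0$ is the new one. Lemma 2.2 and (2.3) show that equality is then attained for every $\gamma\ne0$.

*Proof.* The case $\gamma=0$ is trivial, and $\beta=0$ follows from $\beta>0$ by Fatou's lemma. By (2.3) we may therefore take $\beta>0$, $\gamma=1$ and $R=I$. Put

$$\Delta(t)=\beta t+(1-t)(\alpha+t),\qquad k(t)=\frac{1-t}{\Delta(t)},\qquad j(t)=\int_0^tk(u)\,du .$$

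Then $\Delta>0$ on $[0,1]$ and $j(1)=J$. For $0\le C\le I$, the matrix

$$K=\begin{pmatrix}(\alpha-\beta)I+C&-I\\-I&(C-I)/\beta\end{pmatrix}$$

has the inverse

$$K^{-1}=\begin{pmatrix}k(C)&-\beta\Delta(C)^{-1}\\-\beta\Delta(C)^{-1}&-\beta\big((\alpha-\beta)I+C\big)\Delta(C)^{-1}\end{pmatrix}.$$

Let $y=(m-H,\,H)\in\mathbb R^{2d}$. Define $g,h\in\mathbb R^d$ by $K^{-1}y=(g,\beta h)$, and set

$$\Phi(M,V)=M^0-\tfrac{1+\beta}2A+\tfrac12y^*K^{-1}y-\tfrac12\operatorname{tr}j(C).$$

We first show that, for $V>0$ and $C\le I$,

$$\Phi=N-\tfrac{1+\beta}2s-\tfrac\alpha2|a|^2+\tfrac12(m-\alpha a)^*k(C)(m-\alpha a)-\tfrac12\operatorname{tr}j(C). \tag{2.4}$$

Substitute $H=-Ca$, $M^0=N-a^*m$, $A=s+a^*Ca$, and diagonalize $C$. For each eigenvalue $c$, the claim reduces to the scalar identity

$$-2am-(1+\beta)ca^2+\frac{(1-c)(m+ca)^2+2\beta ca(m+ca)-\beta(\alpha-\beta+c)c^2a^2}{\Delta(c)}=-\alpha a^2+k(c)(m-\alpha a)^2,$$

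which is checked by comparing the coefficients of $m^2$, $am$ and $a^2$.

We have $k(C)\ge0$, $\operatorname{tr}j(C)\le dJ$ and $\Phi(0,0)=0$. By (2.4), it thus suffices to prove $\boldsymbol E\,e^{\Phi(M,V)}\boldsymbol I(C\le I)\le1$.

In continuous time, stop the process at $\inf\{t:\|C_t\|>1\}$. Since $C_t$ increases, this changes nothing on $\{C_T\le I\}$. We have $dK=\operatorname{diag}(dC,dC/\beta)$ and $d(K^{-1})=-K^{-1}(dK)K^{-1}$. Itô's formula gives

$$d\big(\tfrac12y^*K^{-1}y\big)=g^*(dm-dH)+\beta h^*dH-\tfrac12g^*dC\,g-\tfrac\beta2h^*dC\,h+\tfrac12\operatorname{tr}\big(k(C)\,dC\big).$$

The last term equals $\frac12d\operatorname{tr}j(C)$. Hence

$$d\Phi=dM^0+g^*dm-\tfrac12\big(dA+2g^*dH+g^*dC\,g\big)-\tfrac\beta2\big(dA-2h^*dH+h^*dC\,h\big).$$

With $dU=dM^0+g^*dm$ and $dU'=dM^0-h^*dm$, this reads

$$d\Phi=dU-\tfrac12d\langle U\rangle-\tfrac\beta2d\langle U'\rangle. \tag{2.5}$$

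So $e^\Phi$ is a positive supermartingale. The computation is valid from any initial point $(M_0,V_0)$ with $0\le C_0\le I$.

In discrete time, note that $\Phi(\cdot,V)$ is an affine function plus the nonnegative quadratic form $\frac12m^*k(C)m$. Therefore $e^{\Phi(x,V)}=\int e^{\gamma^*x}\pi_V(d\gamma)$ for a positive multiple $\pi_V$ of a possibly degenerate Gaussian law. The matrix $V_t$ is $\mathcal F_{t-1}$-measurable. Let $B$ be an independent Wiener process. On $\{C_t\le I\}$, (2.1) gives

$$\boldsymbol E\big(e^{\Phi(M_t,V_t)}\mid\mathcal F_{t-1}\big)\le\boldsymbol E\big(e^{\Phi(M_{t-1}+\Sigma_t^{1/2}B_1,\,V_{t-1}+\Sigma_t)}\mid\mathcal F_{t-1}\big)\le e^{\Phi(M_{t-1},V_{t-1})}.$$

The second inequality is (2.5) along the path $(M_{t-1}+\Sigma_t^{1/2}B_u,\ V_{t-1}+u\Sigma_t)$, $0\le u\le1$. Thus $e^{\Phi(M_t,V_t)}\boldsymbol I(C_t\le I)$ is a supermartingale. Optional stopping completes the proof in both models. □

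### 2.4. The deviation bound

**Theorem 2.2.** *For all $\lambda>0$, $\alpha>0$ and $\beta\ge0$, with $J$ and $q$ from (1.4),*

$$\boldsymbol P(|\zeta|>\lambda,\ \mathfrak B)\le e\Big\{2+\Big(\lambda+\frac{\lambda^2\alpha\tau^2}{q^2}\Big)\log S\Big\}\exp\Big(-\frac{\lambda^2}{2q}+\frac{dJ}2\Big).$$

*Proof.* Let $1/\delta=\lambda+\lambda^2\alpha\tau^2/q^2$. Cover $[b,bS]$ by at most $1+(\log S)/(2\delta)$ intervals of the form $[e^{-2\delta}\sigma,\sigma]$.

Consider the part of $\{\zeta>\lambda\}\cap\mathfrak B$ on which $s$ lies in one such interval. There $C\le\sigma R$, and $\sqrt{s/\sigma}=1-v$ with $0\le v\le\delta$. Apply Theorem 2.1 with the matrix $\sigma R$ and $\gamma=\lambda/(q\sqrt\sigma)$. On this part the exponent is at least

$$\frac{\lambda^2}{q^2}\Big[q(1-v)-\frac{1+\beta}2(1-v)^2-\frac{\alpha\tau^2}2\Big]=\frac{\lambda^2}{2q}-\frac{\lambda^2}{q^2}\Big[\alpha\tau^2v+\frac{1+\beta}2v^2\Big].$$

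The subtracted term is at most $(1-\lambda\delta)+(\lambda\delta)^2/2\le1$. Use Markov's inequality, sum over the intervals, and repeat the argument for $-M$. □

To optimize the bound, define for $\alpha,\beta>0$

$$J_1=\int_0^1\frac{(1-t)^2}{\Delta^2}dt,\qquad J_2=\int_0^1\frac{t(1-t)}{\Delta^2}dt,\qquad J_3=\int_0^1\frac{t^2(1-t)}{\Delta^2}dt .$$

Then $\partial_\alpha J=-J_1$, $\partial_\beta J=-J_2$ and $J_3\le J_2$. Writing $J=\int(1-t)\Delta/\Delta^2$ gives

$$J=\alpha J_1+(1+\beta)J_2-J_3. \tag{2.6}$$

**Lemma 2.1.** *For $x>0$, the infimum in (1.4) is attained at a point with $\alpha,\beta>0$. At this point*

$$J_1=\tau^2J_2,\qquad dJ_3=2x,\qquad\Lambda(x)=q\sqrt{dJ_2}. \tag{2.7}$$

*Moreover, $\Lambda(x)-\sqrt{2x}$ is nonincreasing on $[0,\infty)$, and $\Lambda(0)=\sqrt d\,\ell(\tau)$.*

*Proof.* Put $\alpha=\mu(1+\beta)$, so that $q=(1+\beta)(1+\mu\tau^2)$. For fixed $\mu$, as $\beta\to\infty$, the quantity $(1+\beta)J$ decreases to

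$$\int_0^1\frac{dt}{\mu+t/(1-t)}=\frac{\mu-1-\log\mu}{(\mu-1)^2}.$$

This gives $\Lambda(0)$. It also shows that $J\to\infty$ when $\alpha\to0$ with $\beta$ bounded.

For $x>0$, the function $q(2x+dJ)$ also tends to infinity with $\alpha+\beta$, so it has a minimizer. Since $J_2\to\infty$ as $\beta\downarrow0$, the minimizer has $\beta>0$. The stationarity equations are $2x+dJ=qdJ_2$ and $\tau^2(2x+dJ)=qdJ_1$. Together with (2.6) they give (2.7).

By (2.7), $q\le\Lambda(x)/\sqrt{2x}$. For $x'>x$ we have $\Lambda^2(x')\le\Lambda^2(x)+2q(x'-x)$, and hence $\Lambda(x')\le\Lambda(x)+(x'-x)/\sqrt{2x}$. Summing over fine partitions proves the monotonicity on $(0,\infty)$. Finally, $\Lambda(0+)=\Lambda(0)$ by interchanging two infima. □

So the mixture choice $\beta=0$ is never optimal in (1.4). Letting $\mu\to\infty$ shows that $\ell(\tau)\le\tau$.

**Corollary 2.1.** *For $x,t\ge0$ and $\lambda=\Lambda(x)+t$,*

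$$\boldsymbol P(|\zeta|>\lambda,\ \mathfrak B)\le e\big\{2+(\lambda+\lambda^2/4)\log S\big\}e^{-x-t^2/2}.$$

*In particular, (1.6) holds.*

*Proof.* We may assume $x'=x+t^2/2>0$. Lemma 2.1 gives $\lambda\ge\Lambda(x')$. Apply Theorem 2.2 at the minimizer for $x'$, and use $\alpha\tau^2/q^2\le1/4$. □

**Corollary 2.2.** *Let $\lambda>0$, $u=\lambda\tau/\sqrt d$ and $w=du/(1+u)$. Then*

$$\boldsymbol P(|\zeta|>\lambda,\ \mathfrak B)\le e\{2+(\lambda+w)\log S\}(1+2u)^de^{-\lambda^2/2}.$$

*For $\tau=\rho\sqrt{rd}$ and $\lambda\ge\sqrt2$, this is smaller than the right side of (1.2).*

*Proof.* Take $\beta=0$ and $\alpha=1/(u+u^2)$. Then $\lambda^2\alpha\tau^2=w$, $\lambda^2/q\ge\lambda^2-w$ and $e^J=1+u+u^2$. By convexity, $e^{u/(1+u)}\le(1+eu)/(1+u)$. Hence

$$e^{u/(1+u)}(1+u+u^2)\le(1+eu)(1+u)\le(1+2u)^2,$$

which proves the bound.

In the comparison $u=\rho\sqrt r\lambda$. Bernoulli's inequality gives

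$$(1+2u\sqrt d)^d\ge(1+2u)^d\{1+(\sqrt d-1)w\}.$$

It remains to note that $4\lambda\log4>2$ and $4\lambda\{1+(\sqrt d-1)w\}\ge\lambda+w$. For $d=1$ the last inequality uses $w\le1$. □

### 2.5. Sharpness of the bound

The lower bounds use the martingale for which the last term of (2.5) vanishes.

**Lemma 2.2.** *Let $\alpha,\beta>0$ and $\nu=\max(\alpha,1+\beta)$. There is a continuous square integrable martingale on $[0,1]$ such that, at $T=1$, we have $C=I$, $s>0$, and*

$$Z=\exp\big\{N-\tfrac{1+\beta}2s-\tfrac\alpha2|a|^2-\tfrac d2J\big\}$$

*has mean one. Under $d\boldsymbol Q=Z\,d\boldsymbol P$, the vector $a$ is $\mathcal N(0,J_1I)$, and*

$$\boldsymbol E_Qs=dJ_2,\qquad\operatorname{Var}_Qs\le32\,dJ_2/\nu^2,\qquad\boldsymbol E_Q\log Z=dJ_3/2,\qquad\operatorname{Var}_Q\log Z\le6\,dJ_3 .$$

*Proof.* Let $m=B$ be a Wiener process in $\mathbb R^d$. Let $H$ solve the linear equation

$$\dot H_t=h_t=-\Delta(t)^{-1}\{B_t+(\alpha-\beta+t-1)H_t\},\qquad H_0=0,$$

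and put $M^0_t=\int_0^th^*dB$. Then $C_t=tI$, $H$ is the off-diagonal block of $\langle M\rangle$, and $h$ agrees with the vector $h$ in the proof of Theorem 2.1. Thus $U'=0$. With $u=g+h$, formulas (2.4), (2.5) and $k(1)=0$ give

$$\log Z=\int_0^1u^*dB-\frac12\int_0^1|u|^2dt .$$

The process $u$ is continuous and Gaussian, so Novikov's condition holds on short subintervals. Hence $\boldsymbol EZ=1$ (see [10, §6.2]), and $\widetilde B=B-\int u\,dt$ is a $\boldsymbol Q$-Wiener process.

Differentiating $K(g,\beta h)=y$ gives $K\,d(g,\beta h)=(d\widetilde B,0)$. Therefore

$$h_t=-\int_0^t\frac{d\widetilde B_v}{\Delta(v)},\qquad u_t=-\int_0^t\frac{v\,d\widetilde B_v}{\Delta(v)},\qquad a=-H_1=\int_0^1k\,d\widetilde B .$$

Also

$$s=\int_0^1|h_t-H_1|^2dt>0,\qquad\log Z=\int_0^1u^*d\widetilde B+\frac12\int_0^1|u|^2dt .$$

The law of $a$ and both means follow from the Itô isometry, with $\boldsymbol E_Q\int|u|^2dt=dJ_3$.

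For the variances we use a standard fact. If a centered Gaussian element $X$ of $L^2$ has covariance operator of norm at most $\kappa$, then $\operatorname{Var}\|X\|^2\le2\kappa\,\boldsymbol E\|X\|^2$. The coordinates of $h$ are independent, as are those of $u$, so it is enough to test one coordinate against a function $\phi\in L^2[0,1]$ of unit norm. Note that $\Delta(t)\ge\nu t(1-t)$.

For $X=h-H_1$, the tested variance is $\|F/\Delta\|^2$, where $F(t)=\int_t^1(\phi-\int_0^1\phi)$ vanishes at both endpoints. Hardy's inequality gives $\|F/t\|\le2$ and $\|F/(1-t)\|\le2$. Since $1/(t(1-t))=1/t+1/(1-t)$, we may take $\kappa=16/\nu^2$. This proves the bound for $s$.

For $X=u$, the tested variance is $\|tF/\Delta\|^2\le\|F/(1-t)\|^2\le4$, where now $F(t)=\int_t^1\phi$. So the standard deviation of $\log Z$ is at most $\sqrt{dJ_3}+\frac12\sqrt{8dJ_3}\le\sqrt{6dJ_3}$. □

**Theorem 2.3.** *The inequalities (1.5) hold for all $d\ge1$, $\tau>0$, $S\ge1$ and $x\ge1$. The lower bound holds already for continuous square integrable martingales and a deterministic $T$.*

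*Proof. Upper bound.* Put $G=2+\Lambda^2(x)\log S$ and $t=4\sqrt{\log G}>3.3$. Since $\Lambda(x)\ge\sqrt2$, the factor in braces in Corollary 2.1 is at most $(1+t)^2G$. Finally,

$$e(1+t)^2Ge^{-t^2/2}=e(1+t)^2e^{-7t^2/16}<1 .$$

*Lower bound.* Let $x_0>0$ solve $x_0+28\sqrt{x_0}=x-\log2.5$. Then $\sqrt x\le\sqrt{x_0}+14$, so Lemma 2.1 gives $\Lambda(x)\le\Lambda(x_0)+20$. Let $(\alpha,\beta)$ be a minimizer for $x_0$, take the martingale of Lemma 2.2, and put $n=dJ_2$. By (2.6) and (2.7),

$$\boldsymbol E_Qs=n,\quad\boldsymbol E_Q|a|^2=\tau^2n,\quad\boldsymbol E_Q\log Z=x_0,\quad\boldsymbol E_QN=qn,\quad\Lambda(x_0)=q\sqrt n .$$

We need two estimates on the parameters. First, $1/k(t)\ge\alpha+(1+\beta)t$, so

$$\alpha J_1=\alpha\int_0^1k^2dt\le\frac1{\alpha+1+\beta}\le\frac1\nu .$$

Second, for $t\le\alpha/(2\nu)\le1/2$ we have $1/k(t)\le\alpha+2(1+\beta)t\le2\alpha$, so

$$J_2\ge\int_0^1tk^2dt\ge\frac1{32\nu^2}.$$

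Consequently $\alpha\tau^2=\alpha J_1/J_2\le32\nu$ and $q\le33\nu$. Also $\operatorname{Var}_Q(\alpha|a|^2)=2d\alpha^2J_1^2\le64n$. Expressing $N$ through $\log Z$, $s$ and $|a|^2$, we find that its standard deviation under $\boldsymbol Q$ is at most $(\sqrt6+\sqrt8+4)\sqrt n<10\sqrt n$.

Put $\bar s=n+40\sqrt n/\nu$, and let $B'$ be an independent scalar Wiener process. Define

$$E=\{|a|^2<\tau^2n,\ \ s<\bar s,\ \ N>qn-70\sqrt n,\ \ B_1'>-7\}.$$

The first condition has $\boldsymbol Q$-probability at least $1/2$, because the median of a chi-square law lies below its mean. By Chebyshev's inequality, each of the other three fails with $\boldsymbol Q$-probability at most $1/49$. The same is true of the condition $\log Z\le x_0+28\sqrt{x_0}$. Hence

$$\boldsymbol P(E)=\boldsymbol E_QZ^{-1}\boldsymbol I(E)\ge\big(\tfrac12-\tfrac4{49}\big)e^{-x_0-28\sqrt{x_0}}>e^{-x}.$$

Now extend the martingale to $[1,2]$: freeze $m$, and add $\sqrt{(\bar s-s)_+}\,B'_{t-1}$ to $M^0$. This leaves $a$ and $C=I$ unchanged. On $E$ it raises $s$ to $\bar s$. Thus $E\subseteq\mathfrak B$ for $b=\bar s$ and $R=I/\bar s$, and (2.3) covers every other $b$ and $R$. On $E$, the statistic at time 2 satisfies

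$$\zeta>\frac{qn}{\sqrt{\bar s}}-77\ge q\sqrt n-\frac{20q}\nu-77\ge\Lambda(x_0)-737\ge\Lambda(x)-757 .\qquad\square$$

An additive error in $\lambda$ does not determine the polynomial factor in the tail. The next theorem does. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and let $\varphi$ be the standard normal density.

**Theorem 2.4.** *Fix $d\ge1$, $\tau>0$ and $S>1$. As $\lambda\to\infty$,*

$$\mathcal P(\lambda)\sim(2\pi)^{-(d+1)/2}\,\omega_d\,\tau^d\,(\log S)\,\lambda^{d+1}e^{-\lambda^2/2}.$$

*Proof.* Take $b=1$ and $R=I$.

*Upper bound.* Fix $\epsilon\in(0,1)$. Let $\pi$ be the measure with density $|\gamma_0|^{-d-1}$ on the set

$$(1-\epsilon)\lambda/\sqrt S\le|\gamma_0|\le(1+\epsilon)\lambda,\qquad|\gamma'|\le(1+\epsilon)\tau|\gamma_0| .$$

Its mass does not depend on $\lambda$, and it tends to $\omega_d\tau^d\log S$ as $\epsilon\to0$.

On $\{\zeta>\lambda\}\cap\mathfrak B$, this set contains all points

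$$\gamma_0=\frac{\lambda+v_0}{\sqrt s},\qquad\gamma'=\gamma_0a+\frac v{\sqrt s},\qquad|v_0|\le\epsilon\lambda,\quad|v|\le\epsilon(1-\epsilon)\tau\lambda .$$

At these points, (2.2) and $C\le sI$ give

$$\gamma^*M-\tfrac12\gamma^*V\gamma\ge\tfrac12\big(\lambda^2-v_0^2-|v|^2\big)+v^*m/\sqrt s .$$

By the symmetry $v\mapsto-v$, dropping the last term can only decrease the integral over $(v_0,v)$. The Jacobian is $s^{-(d+1)/2}$. Hence

$$\int e^{\gamma^*M-\gamma^*V\gamma/2}\pi(d\gamma)\ge(1-o(1))\,(2\pi)^{(d+1)/2}\{(1+\epsilon)\lambda\}^{-d-1}e^{\lambda^2/2},$$

with a deterministic $o(1)$. The same bound holds when $\zeta<-\lambda$. Apply (1.3) and Markov's inequality, and then let $\epsilon\to0$.

*Lower bound.* Fix $S'\in(1,S)$. Put $G=\sqrt\lambda$ and $\lambda_1^2=\lambda^2-2G+1/\lambda$. We build the martingale in three stages, with independent sources of noise.

In the first stage $m=0$, and $M^0$ is a Wiener process run until $\sigma=\inf\{t\ge1:|M_t^0|\ge\lambda_1\sqrt t\}$. We use the classical boundary crossing asymptotics (see [12])

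$$\boldsymbol P(\sigma\le S')\sim\lambda_1\varphi(\lambda_1)\log S' .$$

The event $\{\sigma=1\}$ has probability of smaller order. We continue only if $1<\sigma\le S'$, and then put $\gamma=M^0_\sigma/\sigma$. Thus $\gamma M_\sigma^0=\gamma^2\sigma=\lambda_1^2$.

In the second stage, take the martingale of Lemma 2.2 with $\alpha=\beta=\lambda^{-2}$, and mark its characteristics by a hat. Append the increments of $(\widehat M^0/\gamma,\sqrt\sigma\,\widehat m)$. With $Y=\widehat N-\widehat s/2$, we now have

$$C=\sigma I,\qquad|a|=|\widehat a|/\lambda_1,\qquad\gamma^2s=\lambda_1^2+\widehat s,\qquad\gamma N-\gamma^2s/2=\lambda_1^2/2+Y .$$

Let $F=\{|\widehat a|\le\lambda_1\tau,\ \widehat s\le\lambda,\ |Y|<G\}$.

In the third stage, add $B'_t/\gamma$ to $M^0$, where $B'$ is a Wiener process. Stop when $Y+B_t'-t/2$ reaches $G$, or at $t=\lambda$. By Girsanov's theorem, on $F$ the level $G$ is reached with conditional probability at least

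$$e^{Y-G}\,\boldsymbol P(B'_\lambda+\lambda/2\ge2G)=(1-o(1))\,e^{Y-G}.$$

When this happens,

$$\zeta^2/2\ge\gamma N-\gamma^2s/2=\lambda_1^2/2+G>\lambda^2/2 .$$

Moreover $\sigma\le s\le S'(1+2\lambda/\lambda_1^2)\le S$ for large $\lambda$, so $\mathfrak B$ holds. Since $\varphi(\lambda_1)e^{-G}\sim\varphi(\lambda)$, we obtain

$$\mathcal P(\lambda)\ge(1-o(1))\,\lambda\varphi(\lambda)\log S'\cdot\boldsymbol Ee^Y\boldsymbol I(F). \tag{2.8}$$

It remains to estimate the last factor. For $\alpha=\beta$ we have $\Delta(t)=\alpha+t(1-t)$. Elementary integration gives

$$J=\log(1/\alpha)+o(1),\qquad\alpha J_1\to1,\qquad J_3\le J_2\le2J .$$

By Lemma 2.2, under $\boldsymbol Q$ the vector $\sqrt\alpha\,\widehat a$ converges in law to a standard normal vector $\eta$. The variables $\widehat s$ and

$$Y=\log Z+\tfrac\beta2\widehat s+\tfrac\alpha2|\widehat a|^2+\tfrac d2J$$

are $O(\log\lambda)$ in $\boldsymbol Q$-probability. Therefore

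$$\boldsymbol Ee^Y\boldsymbol I(F)\ge e^{dJ/2}\,\boldsymbol E_Qe^{\alpha|\widehat a|^2/2}\boldsymbol I(F)\sim\lambda^d\,\boldsymbol Ee^{|\eta|^2/2}\boldsymbol I(|\eta|\le\tau)=\lambda^d(2\pi)^{-d/2}\omega_d\tau^d .$$

Insert this into (2.8) and let $S'\uparrow S$. □

We now show that no argument based on (1.3) alone can give (1.6).

**Proposition 2.1.** *Let $b=S=\tau=1$ and $R=I$. The martingales of Sections 2.1 and 2.2 satisfy*

$$\boldsymbol P(|\zeta|>0.99\sqrt d,\ \mathfrak B)\le2e^{1-d/1250}.$$

*However, there are random pairs $(M,V)$ satisfying (1.3) for which this probability tends to $1/3$ as $d\to\infty$.*

*Proof.* The choice $\mu=4$ shows that $\ell(1)<0.95$, so the first claim follows from (1.6).

Let $\eta$ be standard normal in $\mathbb R^d$, conditioned on $|\eta|^2\le d$. Take $M=(0,\eta)$, and define $V$ by $s=1$, $C=I$, $a=\eta/\sqrt d$. Then $\mathfrak B$ holds, and $\zeta/\sqrt d=|\eta|^2/d\to1$ in probability. With $v=\gamma_0/\sqrt d$, the left side of (1.3) equals

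$$\Psi(\gamma)=\boldsymbol E\exp\big\{(1+v)\eta^*\gamma'-\tfrac12v^2|\eta|^2-\tfrac12|\gamma'|^2-\tfrac12dv^2\big\}.$$

The density of $\eta$ is at most $2\exp\{v_+(d-|\eta|^2)\}$ times the standard normal density. Gaussian integration then gives $\Psi\le2$ for $v<0$. For $v\ge0$ it gives

$$\Psi\le2\exp\{d(v-\log(1+v)-v^2/2)\}\le2 .$$

The function $\Psi$ is smooth, with $\Psi(0)=1$ and $\nabla\Psi(0)=\boldsymbol EM=0$. Hence $\Psi(\gamma)\le\min(2,1+c|\gamma|^2)$ for some $c>0$.

Use this pair with probability $1/3$, and the pair $(0,2cI)$ otherwise. With $u=c|\gamma|^2$, the left side of (1.3) is at most $\frac13\min(2,1+u)+\frac23e^{-u}$. This is at most one: use $e^{-u}\le1-u/2$ for $u\le\log2$, and $e^{-u}\le1/2$ otherwise. □

### 2.6. Coordinate free form

Let $z\ne0$ be arbitrary, and let $\zeta$ be given by (1.1). Put $s=1/(z^*V^{-1}z)$ and $v=sV^{-1}z$. Fix a vector $\bar v$ with $z^*\bar v=1$ and a positive definite matrix $R$ of order $d+1$. Define

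$$\mathfrak B_z=\big\{V>0,\ \ b\le s\le bS,\ \ y^*Vy\le s\,y^*Ry\ \text{ for all }y\perp z,\ \ (v-\bar v)^*R(v-\bar v)\le\tau^2\big\}.$$

**Theorem 2.5.** *Theorems 2.2–2.4 and Corollaries 2.1 and 2.2 hold with $\mathfrak B_z$ in place of $\mathfrak B$.*

*Proof.* Let $L$ be the matrix whose columns are $\bar v$ and a basis of $z^\perp$. Then $L^*z=(1,0,\dots,0)^*$. Passing from $M$ to $L^*M$ preserves $\zeta$ and $s$, and replaces $v$ by $L^{-1}v$. It turns $\mathfrak B_z$ into $\mathfrak B$, with the lower right block of $L^*RL$ as the matrix. □

For $|z|=1$, Theorem 2.3 of [11] gives the bound (1.2) on

$$\mathfrak A_z=\{b\le s\le bS,\ \|V\|\le rs,\ |v|\le\rho\}.$$

Let $\rho,r>1$, and take $\bar v=z$. Write $\mathfrak B_z[c]$ for the event with $R=cI$ and $\tau^2=c(\rho^2-1)$. Then

$$\mathfrak B_z[r']\subseteq\mathfrak A_z\subseteq\mathfrak B_z[r],\qquad r'=\frac{r(r-1)}{r\rho^2-1}.$$

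The second inclusion is immediate. The first follows from (2.2) and the Cauchy–Schwarz inequality

$$|\gamma'-\gamma_0a|^2\le\Big(\frac1r+\frac{|a|^2}{r-1}\Big)\big(r|\gamma'|^2+(r-1)\gamma_0^2\big).$$

So on $\mathfrak A_z$ our upper bounds hold with $\tau^2=r(\rho^2-1)$, and our lower bounds with $\tau^2=r'(\rho^2-1)$. The ratio of these values tends to one as $\rho\to1$ and $r\to\infty$. For fixed $\rho,r,S$, the bound (1.2) is nontrivial only when $\lambda$ is at least of order $\sqrt{d\log d}$. Our bound is nontrivial at order $\sqrt d$.

### 2.7. The ergodic case

**Proposition 2.2.** *Let $\overline V>0$ be deterministic, let $\kappa>1$ and $t\ge0$, and put $\lambda=\frac12(\kappa-1)\sqrt d+t$. For every $z\ne0$,*

$$\boldsymbol P\big(|\zeta|>\lambda,\ \overline V\le V\le\kappa\overline V\big)\le e\big\{2+(\lambda+\lambda^2/4)\log\kappa\big\}e^{-t^2/2}.$$

*Proof.* After a linear change of coordinates and a rescaling of $z$, we may assume $\overline V=I$ and $z=(1,0,\dots,0)^*$. Then $1\le s\le\kappa$ and $C\le\kappa sI$. Kantorovich's inequality gives

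$$1+|a|^2=\frac{z^*V^{-2}z}{(z^*V^{-1}z)^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

Apply (1.6) with $R=\kappa I$, $S=\kappa$ and $\tau=(\kappa-1)/2$, and use $\ell(\tau)\le\tau$. □

If $V_T/T$ converges in probability to a deterministic positive definite matrix, one may let $\kappa\to1$ slowly as $T\to\infty$. For fixed $d$ and $t$, both the shift and the polynomial factor then disappear.

## 3. STATISTICAL APPLICATIONS

Consider the following extension of Example 1.1:

$$Y_t=f_t^*\theta+\sigma_t\varepsilon_t. \tag{3.1}$$

Here $f_t\in\mathbb R^{d+1}$ and $\sigma_t>0$ are observed and predictable, and $\boldsymbol E(e^{u\varepsilon_t}\mid\mathcal F_{t-1})\le e^{u^2/2}$ for all real $u$. Put $V=\sum_{t\le T}\sigma_t^{-2}f_tf_t^*$. Let $\widehat\theta$ be the weighted least squares estimate, which is the maximum likelihood estimate for standard normal errors.

In Example 1.2, assume that $\int_0^t\sigma_u^{-2}|f_u|^2du<\infty$ for all $t$. Put $V=\int_0^T\sigma_t^{-2}f_tf_t^*dt$, and let $\widehat\theta$ be the maximum likelihood estimate.

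**Theorem 3.1.** *In either model, let $T$ be a finite stopping time and $z\ne0$. For $x,t\ge0$ and $\lambda=\Lambda(x)+t$,*

$$\boldsymbol P\Big(|z^*(\widehat\theta-\theta)|>\lambda\sqrt{z^*V^{-1}z},\ \mathfrak B_z\Big)\le e\big\{2+(\lambda+\lambda^2/4)\log S\big\}e^{-x-t^2/2}.$$

*For model (3.1) with standard normal errors, given $\theta$ and $x\ge1$, there are a predictable design and a deterministic $T$ for which the probability on the left, at $\lambda=\Lambda(x)-800$, exceeds $e^{-x}$.*

*Proof.* In both models $\widehat\theta-\theta=V^{-1}M_T$, with $M$ as in Section 2.1 or 2.2. Theorem 2.5 gives the first claim.

For the second, take the martingale from the proof of Theorem 2.3 and freeze $h$ on the intervals of a grid of mesh $\delta$. Each interval then corresponds to $d$ observations from (3.1), with $\sigma_t=1$ and regressors $\sqrt\delta\,(h^i,e_i)$, $i=1,\dots,d$, where $e_i$ are the coordinate vectors. Since $\theta$ is given, the past errors are functions of the past observations, so this design is predictable.

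We still have $C=I$, and $(N,s,a)$ converges in probability to its original value as $\delta\to0$. The event $E$ is defined by strict inequalities, so its analogue has probability greater than $e^{-x}$ for small $\delta$. One more observation performs the final extension, and a linear change of the regressors gives the required $z$, $\bar v$, $b$ and $R$. □

The second claim concerns the class of all predictable designs. For a particular model, such as autoregression, smaller thresholds may be valid.
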